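# Weak Disjunction with Bounded Negation-as-Failure: Possibilistic Clausal Programs in the Boolean Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clausal programs extend answer set programming with weak disjunction, which accepts a disjunction without selecting a disjunct. Bauters, Schockaert, De Cock and Vermeir showed that brave reasoning for unweighted clausal programs is $\mathsf{BH}_2$-complete without negation-as-failure and $\Sigma_2^P$-complete with it. We show that the first result is the base case of a hierarchy. For every fixed $k$, if at most $k$ distinct clauses occur under negation-as-failure, then crisp brave reasoning is $\mathsf{BH}_{2^{k+1}}$-complete. We also determine the exact levels of answer set existence and cautious reasoning. We then allow arbitrarily many certainty weights. Over consistent possibilistic answer sets, each of the three tasks is complete for a level $\Theta(2^k)$ of the Boolean hierarchy and can be solved with $k+8$ calls to an $\mathsf{NP}$ oracle. The proof rests on a new bound: an increasing sequence of antitone operators on the subsets of a $k$-element set has at most $39\cdot2^k$ partial stable fixpoints in total. In contrast, a single strong disjunction makes weighted brave reasoning $\Theta_2^P$-hard, even without negation-as-failure.

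## 1 Introduction

In answer set programming (ASP), a problem is described by rules whose stable models are its solutions. Possibilistic ASP adds a certainty weight to each rule. Bauters et al. (2015) read such rules as constraints on possibility distributions, and observed that disjunction then has two meanings. A *strong* disjunction asks that some disjunct be certain. A *weak* disjunction only asks that the clause as a whole be certain. Programs built from weak disjunctions are called *clausal programs*.

Their main complexity result concerns the crisp case, in which all weights are 1 and all degrees are 0 or 1. Without negation-as-failure, brave reasoning is $\mathsf{BH}_2$-complete for weak disjunction, compared with $\Sigma_2^P$-complete for strong disjunction. With unrestricted negation-as-failure, both are $\Sigma_2^P$-complete. The lower complexity is thus established only for programs that use neither defaults nor weights.

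Even small applications use both. Suppose that a server has stopped responding, and that a fairly reliable sensor rules out a power failure:

$$
\begin{aligned}
\mathbf{1}:&\ \ \mathit{disk}\lor\mathit{link}\lor\mathit{power}\leftarrow\\
\mathbf{0.7}:&\ \ \neg\mathit{power}\leftarrow\\
\mathbf{1}:&\ \ \mathit{dispatch}\leftarrow\mathit{disk}\lor\mathit{link}\\
\mathbf{0.9}:&\ \ \mathit{wait}\leftarrow\mathit{not}\ (\mathit{disk}\lor\mathit{link}).
\end{aligned}
$$

We conclude $\mathit{dispatch}$ with certainty $0.7$ and $\mathit{wait}$ with certainty $0.3$. A realistic version would have many more clauses and weights, but it might still apply $\mathit{not}$ to only a few clauses. We write $k$ for the number of distinct clauses under $\mathit{not}$.

Our first contribution is the exact complexity of crisp reasoning for every fixed $k$ (Corollary 2). Existence, brave reasoning and cautious reasoning are complete for

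$$\mathsf{BH}_{2^{k+1}-1},\qquad \mathsf{BH}_{2^{k+1}},\qquad \mathsf{coBH}_{2^{k+1}-1},$$

respectively. The results of Bauters et al. for positive programs with classical negation are the case $k=0$.

Our second and principal contribution removes the restriction to the crisp case (Corollary 3). A weighted program can have infinitely many answer sets, and its number of certainty levels is not bounded in terms of $k$. We show that each task, taken over consistent answer sets, is nevertheless complete for a level of the Boolean hierarchy between

$$2^{k+2}-2k-3\qquad\text{and}\qquad158\cdot2^k.$$

The level is computable from $k$, although we do not obtain a closed form. For $k=0$ it equals the crisp level, and for $k\ge2$ it is strictly higher. Table 1 in Section 5 also covers logarithmic and unbounded $k$.

Section 2 recalls the necessary definitions. Section 3 reduces reasoning about possibilistic answer sets to reasoning about two pairs of subsets of $\{1,\dots,k\}$, and Section 4 counts such pairs. The complexity results follow in Section 5. We discuss related work in Section 6 and conclude in Section 7. The longer proofs are in the appendix.

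## 2 Background

### 2.1 Possibilistic Logic

Let $\Omega$ be the set of worlds (truth assignments) over a finite set of atoms. A *possibility distribution* is a map $\pi:\Omega\to[0,1]$, and distributions are ordered pointwise. The *necessity* of a formula $c$ is

$$N(c)=\min\{1-\pi(\omega)\mid\omega\not\models c\},\qquad\min\emptyset=1.$$

We call $\pi$ *consistent* (or normalized) if $N(\bot)=0$. For $W\subseteq\Omega$, we write $W\models c$ if every world in $W$ satisfies $c$.

### 2.2 Possibilistic Clausal Programs

A *possibilistic clausal program* $P$ is a finite set of rules

$$w:\quad e_0\leftarrow e_1,\dots,e_m,\mathit{not}\ e_{m+1},\dots,\mathit{not}\ e_n,$$

where the $e_i$ are clauses and the weight $w\in(0,1]$ is rational. The head may be the empty clause $\bot$. A program without $\mathit{not}$ is *positive*.

Let $\nu_1,\dots,\nu_k$ be the distinct clauses under $\mathit{not}$, which we call the *negated clauses*, and put $K=\{1,\dots,k\}$. When $k$ is only an upper bound, we pad the list with fresh atoms.

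Given $v\in[0,1]^k$, the *strength* $\sigma$ of a rule is the minimum of its weight and the numbers $1-v_i$ for which it contains $\mathit{not}\ \nu_i$. The system $C(P,v)$ has one constraint for each rule:

$$N(e_0)\ge\min(N(e_1),\dots,N(e_m),\sigma).$$

**Definition 1** (Bauters et al. 2015). A distribution $\pi$ with necessity measure $N$ is a *possibilistic answer set* of $P$ if it is a maximal solution of $C(P,v)$ for $v=(N(\nu_1),\dots,N(\nu_k))$. If all weights are 1 and $\pi$ takes values in $\{0,1\}$, it is a *crisp answer set*.

We study three tasks, where the clause $e$ and the rational $\mu\in(0,1]$ are part of the input.

- *Existence:* does $P$ have a consistent answer set?
- *Brave reasoning:* is $N(e)\ge\mu$ in some consistent answer set?
- *Cautious reasoning:* is $N(e)\ge\mu$ in every consistent answer set?

The *possibilistic* tasks range over possibilistic answer sets. The *crisp* tasks range over crisp answer sets, with all weights and $\mu$ equal to 1. For existence we put $\mu=1$ and let $e$ be a fresh atom.

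### 2.3 Complexity Theory

A language $L$ is in $\mathsf{BH}_a$ if there are $\mathsf{NP}$ languages $L_1\supseteq\dots\supseteq L_a$ such that $x\in L$ iff $x$ belongs to an odd number of them (Cai et al. 1988). Thus $\mathsf{BH}_1=\mathsf{NP}$. The class $\Theta_2^P$ consists of the problems decidable in polynomial time with nonadaptive $\mathsf{NP}$ queries. It is closed under complement and contains every $\mathsf{BH}_a$. All reductions are polynomial-time many-one reductions.

A *nested list* is a list $\varphi_1,\dots,\varphi_r$ of CNF formulas on disjoint sets of atoms in which exactly the first $s$ formulas are satisfiable, for some $s\ge0$. We use the following facts.

- **(F1)** Every language in $\mathsf{BH}_a$ reduces to deciding whether $s$ is odd for nested lists of length $a$. This follows from Cook's theorem. The same holds for $\Theta_2^P$ with lists of unbounded length (Wagner 1987; 1990).
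- **(F2)** A language decidable in polynomial time with $q$ adaptive $\mathsf{NP}$ queries lies in $\mathsf{BH}_{2^q}\cap\mathsf{coBH}_{2^q}$ (Köbler et al. 1987; Beigel 1991).
- **(F3)** If $\mathsf{BH}_a=\mathsf{coBH}_a$ for some $a\ge1$, then the polynomial hierarchy collapses (Kadin 1988).

## 3 Characterizing Possibilistic Answer Sets

We begin with unweighted positive programs, and then describe general answer sets through their cuts.

### 3.1 Characterizing Positive Programs

Let $Q$ be an unweighted positive program. Call $W\subseteq\Omega$ *closed under $Q$* if, for each rule, $W$ entails the head whenever it entails all body clauses. The empty set is closed, and so is any union of closed sets. Hence there is a greatest closed set $[Q]$.

We write $Q\vdash c$ if $[Q]\models c$. This relation is monotone in $Q$, and $Q\vdash\bot$ implies $Q\vdash c$ for every $c$.

**Lemma 1.** Deciding whether $Q\not\vdash c$ is in $\mathsf{NP}$.

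*Proof.* We have $Q\not\vdash c$ iff some closed set $W$ does not entail $c$. From such a $W$, keep one world falsifying $c$, and one falsifying world for each body clause that $W$ does not entail. This subset entails the same body clauses as $W$, and every head that $W$ entails. It is therefore closed, and it is a certificate of polynomial size. ∎

### 3.2 Characterizing Programs with Weights and Negation-as-Failure

A *threshold* is an interval $U=[\lambda,1]$ or $U=(\lambda,1]$ with $1\in U\subseteq(0,1]$. Its *dual* is the threshold

$$U^*=\{x\in[0,1]\mid1-x\notin U\}.$$

Duality reverses inclusion, and $U^{**}=U$. We call $U$ *high* if $\frac12\notin U$, in which case $U\subseteq U^*$. Exactly one of $U$ and $U^*$ is high.

Let $P_U$ be the set of rules with weight in $U$, with the weights removed. For $S\subseteq K$, the reduct $P_U^S$ is obtained by deleting the rules that contain $\mathit{not}\ \nu_i$ for some $i\in S$, and then dropping all remaining negated clauses. Put

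$$\Gamma_U(S)=\{i\in K\mid P_U^S\vdash\nu_i\},\qquad v[U]=\{i\in K\mid v_i\in U\}.$$

**Lemma 2.** The system $C(P,v)$ has a greatest solution $\pi_v$. Each value of $1-\pi_v$ is 0 or the strength of a rule. For every threshold $U$ and clause $c$, the necessity measure $N_v$ of $\pi_v$ satisfies

$$N_v(c)\in U\iff P_U^{v[U^*]}\vdash c.$$

See Appendix A.1 for the proof.

It follows that the answer sets are the distributions $\pi_v$ for which $v$ is a fixpoint of $\Phi(v)=(N_v(\nu_1),\dots,N_v(\nu_k))$. Moreover,

$$\Phi(v)[U]=\Gamma_U(v[U^*]).\tag{1}$$

Each threshold thus interacts with its dual, which motivates the next definition.

**Definition 2.** A *frame* is a pair $(F,G)$ of antitone (inclusion-reversing) maps $2^K\to2^K$ with $F(V)\subseteq G(V)$ for all $V$. A pair $(X,Y)$ is *stable* in the frame if

$$X\subseteq Y,\qquad F(Y)=X,\qquad G(X)=Y.$$

Its *width* is $|Y\setminus X|$. The frame of a high threshold $U$ is $(\Gamma_U,\Gamma_{U^*})$.

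A program may have many different frames. The next result shows that stable pairs chosen at two thresholds can always be completed at all the others.

**Proposition 1.** Let $U_1=\{1\}$, let $U_2$ be a high threshold, and let $X_1,Y_1,X_2,Y_2\subseteq K$. The following are equivalent.

1. Some fixpoint $v$ of $\Phi$ has $(v[U_j],v[U_j^*])=(X_j,Y_j)$ for $j=1,2$.
2. Each $(X_j,Y_j)$ is stable in the frame of $U_j$, we have $X_1\subseteq X_2\subseteq Y_2\subseteq Y_1$, and the two pairs coincide if $U_2=U_1$.

See Appendix A.2 for the proof.

From now on, let $U_2=[\mu,1]$ if $\mu>\frac12$, and $U_2=(1-\mu,1]$ otherwise. Consistency means that $N(\bot)\notin U_1^*=(0,1]$. Lemma 2 and Proposition 1 therefore give the following tests.

**Corollary 1.**

(a) Call $(X_1,Y_1,X_2,Y_2)$ a *witness* if it satisfies condition 2 of Proposition 1 and $P_{U_1^*}^{X_1}\not\vdash\bot$. The witnesses are exactly the quadruples of cuts of consistent possibilistic answer sets. Such an answer set has $N(e)\ge\mu$ iff

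$$P_{U_2}^{Y_2}\vdash e\quad\text{when }\mu>\tfrac12,\qquad\qquad P_{U_2^*}^{X_2}\vdash e\quad\text{when }\mu\le\tfrac12.$$

(b) Suppose all weights are 1. Call $S$ a *crisp witness* if $\Gamma_{U_1}(S)=S$ and $P_{U_1}^S\not\vdash\bot$. The consistent crisp answer sets correspond to the crisp witnesses, and $N(e)=1$ iff $P_{U_1}^S\vdash e$.

**Example 1.** In the server program, $\nu_1=\mathit{disk}\lor\mathit{link}$. For $\mu=0.7$, the only witness has $(X_1,Y_1)=(\emptyset,\{1\})$ and $(X_2,Y_2)=(\{1\},\{1\})$. It records that $0.7\le N(\nu_1)<1$. The reduct $P_{[0.7,1]}^{\{1\}}$ derives $\mathit{dispatch}$, but not $\mathit{wait}$.

## 4 Counting Stable Pairs

Adding rules to a program increases its frames pointwise. The complexity of reasoning will depend on how many stable pairs can appear during such a process. There are $3^k$ candidate pairs, and we show that only $O(2^k)$ of them can appear. The reason is that a wide pair can be recovered, with little extra information, from each of exponentially many sets.

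Let $(X,Y)$ be stable in $(F,G)$. For $X\subseteq V\subseteq Y$ we have

$$X\subseteq F(V)\subseteq G(V)\subseteq Y.\tag{2}$$

**Definition 3.** A set $W$ with $X\subseteq W\subseteq Y$ is

- a *lower key* of $(X,Y)$ if $W\cap F(W\cup G(W))=X$;
- an *upper key* of $(X,Y)$ if $W\cup G(W\cap F(W))=Y$.

**Example 2.** The rules $\mathbf 1:\nu_1\leftarrow\mathit{not}\ \nu_2$ and $\mathbf 1:\nu_2\leftarrow\mathit{not}\ \nu_1$, with $\nu_1,\nu_2$ atoms, have the stable pair $(\emptyset,\{1,2\})$. The sets $\emptyset$ and $\{1,2\}$ are keys of both kinds. The singletons are not keys, because both maps fix them.

**Lemma 3.** If a stable pair of width $d$ has $\kappa_-$ lower keys and $\kappa_+$ upper keys, then $\kappa_-\kappa_+\ge(3/2)^d$.

*Proof.* For $X\subseteq V\subseteq Y$, put

$$D(V)=V\setminus F(V),\qquad E(V)=G(V)\setminus V.$$

By (2), both are subsets of $Y\setminus X$.

We first show that $W=X\cup D(V)$ is a lower key. Since $W\subseteq V$, we have $G(W)\supseteq G(V)\supseteq F(V)$, and so $V\subseteq W\cup G(W)\subseteq Y$. Applying $F$ gives

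$$X\subseteq F(W\cup G(W))\subseteq F(V).$$

As $F(V)$ is disjoint from $D(V)$, the middle set meets $W$ in exactly $X$.

Next, $W=Y\setminus E(V)$ is an upper key. Since $W\supseteq V$, we have $F(W)\subseteq G(V)$, and so $X\subseteq W\cap F(W)\subseteq V$. Applying $G$ gives

$$G(V)\subseteq G(W\cap F(W))\subseteq Y.$$

As $G(V)$ contains $E(V)$, the union of the middle set with $W$ is $Y$.

Hence $D$ takes at most $\kappa_-$ values and $E$ takes at most $\kappa_+$ values.

Now consider the $3^d$ choices of $X\subseteq V\subseteq V'\subseteq Y$. Each element $z$ of $Y\setminus X$ has three possible positions: in $V$, in $V'\setminus V$, or outside $V'$. Label the choice by $(D(V'),E(V))$. The label excludes at least one position for every $z$:

- If $z\in D(V')$, then $z$ is not outside $V'$.
- If $z\in E(V)$, then $z$ is not in $V$.
- If $z$ is in neither set, then $z$ is not in $V'\setminus V$. Otherwise $z\in F(V')\subseteq G(V)$, which would put $z$ in $E(V)$.

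Each label therefore belongs to at most $2^d$ choices. There are at most $\kappa_-\kappa_+$ labels, so $3^d\le\kappa_-\kappa_+2^d$. ∎

**Proposition 2.** Let $(F_1,G_1),(F_2,G_2),\dots$ be frames on $K$ with $F_t(V)\subseteq F_{t+1}(V)$ and $G_t(V)\subseteq G_{t+1}(V)$ for all $t$ and $V$. Then at most $39\cdot2^k$ pairs are stable in at least one of these frames.

*Proof.* Let $n_d$ be the number of such pairs of width $d$. For each pair, fix a frame in which it is stable. We repeatedly use the fact that a member of a chain of sets is determined by its size.

For fixed $X$, the sets $G_t(X)$ form a chain. Thus $X$ and $d$ determine the pair, and $n_d\le2^k$. Likewise, $Y$ and $d$ determine the pair.

Fix $W\subseteq K$, and suppose it is a lower key of a pair $(X,Y)$ of width $d$ in frame $t$. The numbers $i=|G_t(W)\setminus W|$ and $j=|W\setminus X|$ satisfy $i+j\le d$. The sets $W\cup G_{t'}(W)$ form a chain as $t'$ varies, so $i$ determines $B=W\cup G_t(W)$. The sets $W\cap F_{t'}(B)$ also form a chain, so $j$ then determines $X=W\cap F_t(B)$. Hence $W$ is a lower key of at most $\binom{d+2}2$ pairs of width $d$.

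The same bound holds for upper keys. There, $|W\setminus F_t(W)|$ determines $W\cap F_t(W)$, after which $|Y\setminus W|$ determines $Y$.

By Lemma 3, each pair has $\kappa_-+\kappa_+\ge2(3/2)^{d/2}$. Counting the incidences between pairs and keys gives

$$n_d\le\tau_d\,2^k,\qquad\text{where }\tau_d=\binom{d+2}2\Big(\frac23\Big)^{d/2}.$$

We have $\tau_{32}=561\,(2/3)^{16}<\frac78$. For $d\ge32$ we also have $\tau_{d+1}/\tau_d\le\frac{35}{33}\sqrt{2/3}<\frac78$. Therefore $\sum_{d\ge32}\tau_d<7$. Using $n_d\le2^k$ for $d<32$, we obtain $\sum_dn_d\le(32+7)\,2^k$. ∎

## 5 Complexity Results

Table 1 lists the results of this section alongside those of Bauters et al. (2015). All membership proofs remain valid if clauses are replaced by arbitrary propositional formulas.

**Table 1.** Completeness results for reasoning over consistent answer sets. Here $k$ is fixed, $n$ is the input length, and $a_{\rm ex},a_{\rm br},a_{\rm ca}$ are all $\Theta(2^k)$.

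| negated clauses | semantics | existence | brave | cautious | reference |
|---|---|---|---|---|---|
| none | crisp | $\mathsf{NP}$ | $\mathsf{BH}_2$ | $\mathsf{coNP}$ | Bauters et al. |
| none | possibilistic | $\mathsf{NP}$ | $\mathsf{BH}_2$ | $\mathsf{coNP}$ | Corollary 3 |
| $\le k$ | crisp | $\mathsf{BH}_{2^{k+1}-1}$ | $\mathsf{BH}_{2^{k+1}}$ | $\mathsf{coBH}_{2^{k+1}-1}$ | Corollary 2 |
| $\le k$ | possibilistic | $\mathsf{BH}_{a_{\rm ex}(k)}$ | $\mathsf{BH}_{a_{\rm br}(k)}$ | $\mathsf{coBH}_{a_{\rm ca}(k)}$ | Corollary 3 |
| $\le\log_2n$ | both | $\Theta_2^P$ | $\Theta_2^P$ | $\Theta_2^P$ | Proposition 7 |
| any number | crisp | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Pi_2^P$ | Bauters et al. |
| any number | possibilistic | $\Sigma_2^P$ | $\Sigma_2^P$ | $\Pi_2^P$ | Proposition 8 |

By an *existential task* we mean existence, brave reasoning, or the complement of cautious reasoning, under either semantics. Fix such a task, together with $k$ and $\mu$. Let $\mathcal U=\{U_1\}$ in the crisp case and $\mathcal U=\{U_1,U_2,U_2^*,U_1^*\}$ in the possibilistic case. The *targets* are the elements of $K$ and two further symbols $e$ and $\bot$.

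**Definition 4.** A *profile* is a set $T$ of triples $(U,S,c)$, with $U\in\mathcal U$, $S\subseteq K$ and $c$ a target, such that:

- **(P1)** if $(U,S,c)\in T$, $U\subseteq U'\in\mathcal U$ and $S'\subseteq S$, then $(U',S',c)\in T$;
- **(P2)** if $(U,S,\bot)\in T$, then $(U,S,c)\in T$ for every target $c$.

The profile of an instance is $\{(U,S,c)\mid P_U^S\vdash c\}$, where the target $i$ stands for $\nu_i$.

For an arbitrary profile $T$, read "$P_U^S\vdash c$" as "$(U,S,c)\in T$" in the definition of $\Gamma_U$ and in Corollary 1. By (P1), this again yields frames. We say that $T$ *accepts* if it has a witness of the kind the task requires, and that it *rejects* otherwise. Thus an instance has answer "yes" iff its profile accepts. The full profile, which contains all triples, rejects.

An *alternating chain of length $r$* is a sequence of profiles $T_0\supset T_1\supset\dots\supset T_r$ in which $T_0$ is full and $T_j$ accepts iff $j$ is odd. The *alternation number* of the task is the greatest length of such a chain.

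We first show how a program can select a member of a given chain.

**Definition 5.** Let $T_0\supset\dots\supset T_r$ be profiles and let $\varphi_1,\dots,\varphi_r$ be a nested list. For each $U\in\mathcal U$, choose a rational $w_U\in U$ that lies in no smaller member of $\mathcal U$. With fresh atoms $p_i,q_i,u_j$ and $e$, the *selection program* consists of the rules

$$
\begin{array}{rll}
1:&C\lor u_j\leftarrow&\text{for each clause }C\text{ of }\varphi_j,\ 1\le j\le r,\\
1:&u_{r+1}\leftarrow&\\
1:&q_i\leftarrow\mathit{not}\ p_i&\text{for }i\in K,\\
w_U:&c\leftarrow u_{j+1},\ (q_i)_{i\in K\setminus S}&\text{for }(U,S,c)\in T_j,\ 0\le j\le r.
\end{array}
$$

In the last line, a target $i\in K$ stands for the atom $\nu_i=p_i$.

**Lemma 4.** If exactly $\varphi_1,\dots,\varphi_s$ are satisfiable, then the selection program with query $e$ has profile $T_s$.

See Appendix A.3 for the proof.

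**Proposition 3 (fixed $k$ and $\mu$; hardness).** An existential task with alternation number $a$ is $\mathsf{BH}_a$-hard. This holds even if $\mathit{not}$ occurs only in $k$ rules of the form $q_i\leftarrow\mathit{not}\ p_i$.

*Proof.* Apply Lemma 4 to a fixed alternating chain of length $a$. The resulting instance has answer "yes" iff $s$ is odd, so (F1) applies. ∎

**Proposition 4 (fixed $k$ and $\mu$; membership).** An existential task with alternation number $a$ is in $\mathsf{BH}_a$.

*Proof.* Let $L_j$ be the set of instances whose profile is contained in the last member of some alternating chain of length $j$. Containment in a fixed profile is a conjunction of conditions $P_U^S\not\vdash c$, and there are finitely many profiles. Hence $L_j\in\mathsf{NP}$ by Lemma 1. Moreover, $L_0$ contains all instances, $L_j\supseteq L_{j+1}$, and $L_{a+1}=\emptyset$.

Consider an instance with profile $T$, and let $j$ be the largest index such that the instance lies in $L_j$. Take an alternating chain $T_0\supset\dots\supset T_j\supseteq T$. If exactly one of $T$ and $T_j$ accepted, then $T$ would extend the chain, and the instance would lie in $L_{j+1}$. Thus $T$ accepts iff $j$ is odd. ∎

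It remains to estimate the alternation numbers.

**Proposition 5 (alternation numbers; lower bounds).** For existence and for the complement of cautious reasoning, the alternation number is at least $2^{k+1}-1$ in the crisp case, and at least $2^{k+2}-2k-3$ in the possibilistic case for every $\mu$. For brave reasoning, both bounds increase by one.

See Appendix A.4 for the proof.

**Proposition 6 (alternation numbers; upper bounds).** In the crisp case, the bounds of Proposition 5 are exact. In the possibilistic case, they are exact for $k=0$, and for all $k$ and $\mu$ the alternation numbers are at most $158\cdot2^k$.

*Proof.* The statement that a given candidate is a witness of the required kind is a conjunction of membership and non-membership conditions on the profile. Along a chain, it therefore holds on an interval. Consequently, different accepting members of an alternating chain have different witnesses.

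There are $2^k$ candidates in the crisp case, and one candidate in the possibilistic case with $k=0$. In these cases the length is at most $2^{k+1}$. For existence and for the complement of cautious reasoning, the empty profile accepts. A chain of even length can then be extended, so the maximum length is odd and at most $2^{k+1}-1$.

In the general possibilistic case, acceptance is determined by:

- the stable pairs of the frames of $U_1$ and $U_2$;
- the presence or absence of the $2\cdot2^k$ triples $(U_1^*,S,\bot)$ and $([\mu,1],S,e)$.

Read an alternating chain in increasing order. By Proposition 2, at most $39\cdot2^k$ pairs are ever stable for each of the two thresholds. Each pair is stable on an interval, so it changes status at most twice. Each listed triple changes status at most once. Every step of the chain requires at least one change, so the length is at most $(2\cdot2\cdot39+2)\,2^k=158\cdot2^k$. ∎

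Propositions 3–6 give our two main results.

**Corollary 2 (crisp semantics).** Fix $k\ge0$. For clausal programs with at most $k$ negated clauses, existence is $\mathsf{BH}_{2^{k+1}-1}$-complete, brave reasoning is $\mathsf{BH}_{2^{k+1}}$-complete, and cautious reasoning is $\mathsf{coBH}_{2^{k+1}-1}$-complete.

**Corollary 3 (possibilistic semantics).** There are computable functions $a_{\rm ex},a_{\rm br},a_{\rm ca}$ with

$$2^{k+2}-2k-3\ \le\ a_{\rm ex}(k),\ a_{\rm br}(k),\ a_{\rm ca}(k)\ \le\ 158\cdot2^k$$

such that the following holds for every fixed $k\ge0$. For possibilistic clausal programs with at most $k$ negated clauses and any number of weights, existence, brave reasoning and cautious reasoning over consistent answer sets are complete for $\mathsf{BH}_{a_{\rm ex}(k)}$, $\mathsf{BH}_{a_{\rm br}(k)}$ and $\mathsf{coBH}_{a_{\rm ca}(k)}$, respectively. For $k=0$ these classes are $\mathsf{NP}$, $\mathsf{BH}_2$ and $\mathsf{coNP}$.

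*Proof.* Up to the names of the thresholds, profiles and acceptance depend on $\mu$ only through the three cases $\mu=1$, $\frac12<\mu<1$ and $\mu\le\frac12$. For each task, take the largest of the corresponding alternation numbers. It can be computed by enumerating the profiles. Membership follows by a case distinction on $\mu$, and hardness by fixing a value of $\mu$ that attains the maximum. ∎

**Corollary 4 (oracle calls).** For fixed $k$, each task of Corollary 3 can be solved in polynomial time with $k+8$ adaptive $\mathsf{NP}$ queries. If $k\ge2$ and the polynomial hierarchy does not collapse, then $k+1$ queries do not suffice, and none of these tasks reduces to its crisp counterpart with the same $k$.

*Proof.* Binary search on $L_1\supseteq\dots\supseteq L_a$ uses $\lceil\log_2(a+1)\rceil\le k+8$ queries. For $k\ge2$ we have $2^{k+2}-2k-3>2^{k+1}$, so the remaining claims follow from Corollary 2, (F2) and (F3). ∎

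We next let the number of negated clauses grow with the input.

**Proposition 7 (logarithmically many negated clauses).** For inputs of length $n$ with at most $\log_2n$ negated clauses, all three tasks are $\Theta_2^P$-complete under both semantics.

**Proposition 8 (unrestricted negation-as-failure).** Possibilistic existence and brave reasoning are $\Sigma_2^P$-complete, and possibilistic cautious reasoning is $\Pi_2^P$-complete.

See Appendix A.5 for both proofs.

Finally, Corollary 3 depends on all disjunctions being weak. Under the strong reading, a rule $\mathbf 1:a;b\leftarrow g$ imposes the constraint $\max(N(a),N(b))\ge N(g)$. The answer sets of a positive program containing such a rule are again the maximal solutions of its constraints.

**Proposition 9 (one strong disjunction; brave reasoning).** Brave reasoning is $\Theta_2^P$-hard for positive possibilistic clausal programs extended with a single rule $\mathbf 1:a;b\leftarrow g$. Hence it lies in no $\mathsf{BH}_j$ unless the polynomial hierarchy collapses.

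See Appendix A.6 for the proof.

## 6 Related Work

We discuss work on rules built from formulas, on restricted forms of nonmonotonic reasoning, and on the techniques that we use.

### 6.1 Clausal Programs and Possibility Theory

The closest work is that of Bauters et al. (2015), which builds on Bauters et al. (2011). The semantics and the two crisp endpoints in Table 1 are theirs, and Proposition 8 reuses their reduction. They analyse weighted normal and strongly disjunctive programs, but their complexity results for weak disjunction are confined to the crisp case.

Unweighted programs whose rules are built from clauses or other formulas were studied earlier by Marek et al. (1995). Generalized possibilistic logic (Dubois et al. 2014; 2017) provides a richer language of constraints on possibility distributions, with decision problems on the first three levels of the polynomial hierarchy. We are not aware of a classification by the number of negated formulas in these settings.

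### 6.2 Fragments of Nonmonotonic Formalisms

Crisp clausal programs can be viewed as default theories, whose general complexity was determined by Gottlob (1992) and Stillman (1992). Later classifications restrict the connectives (Beyersdorff et al. 2012) or the shapes of rules (Truszczyński 2011).

De Haan and Szeider (2014) bound numerical parameters of disjunctive programs. For example, they show that answer set existence is in $\mathsf{NP}$ for any fixed number of disjunctive rules. In Corollary 2, by comparison, every increase of the parameter raises the complexity, unless the polynomial hierarchy collapses.

### 6.3 Alternating Fixpoints and Bounded Negation

For $F=G$, stable pairs are the alternating fixpoints that underlie partial stable models (Przymusinski 1990) and stationary default reasoning, whose complexity was studied by Gottlob (1995). The order used to prove Proposition 1 is a cutwise form of the precision order of approximation fixpoint theory (Denecker et al. 2000). Kettmann et al. (2025) apply that theory to fuzzy logic programs.

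Proposition 4 uses the standard mind-change technique for the Boolean hierarchy (Köbler et al. 1987; Beigel 1991). The link between negations and alternations goes back to Markov (1958), who showed that the output of an acyclic circuit with $k$ negation gates changes $O(2^k)$ times along an increasing chain of inputs. Proposition 2 gives a bound of the same order when negation occurs in cycles and all partial stable fixpoints are counted. To our knowledge, that proposition and Lemma 3 are new.

## 7 Conclusions

Reasoning over the consistent answer sets of clausal programs remains in the Boolean hierarchy for every fixed number $k$ of negated clauses, however many certainty weights are used. We determined the exact levels in the crisp case. In the possibilistic case, we identified each level with a finite combinatorial quantity and showed that it is $\Theta(2^k)$. For $k\ge2$, the number of $\mathsf{NP}$ queries needed lies between $k+2$ and $k+8$, unless the polynomial hierarchy collapses. Either logarithmically many negated clauses, or one strong disjunction together with weights, makes brave reasoning $\Theta_2^P$-hard.

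We have not optimized the constants 39 and 158. A closed form for the possibilistic levels remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

We have $1-v_i\in U$ iff $i\notin v[U^*]$. Hence $Q_U:=P_U^{v[U^*]}$ consists of the positive parts of the rules whose strength lies in $U$.

For a distribution $\pi$, put $W_U(\pi)=\{\omega\mid1-\pi(\omega)\notin U\}$. Then $N(c)\in U$ iff $W_U(\pi)\models c$. For $x,y\in[0,1]$, we have $x\ge y$ iff every threshold containing $y$ contains $x$. Therefore $\pi$ solves $C(P,v)$ iff $W_U(\pi)$ is closed under $Q_U$ for every $U$.

Define $1-\pi_v(\omega)$ to be the largest positive strength $\sigma$ with $\omega\notin[Q_{[\sigma,1]}]$, or 0 if there is none. We claim that $W_U(\pi_v)=[Q_U]$.

If $\sigma=1-\pi_v(\omega)$ lies in $U$, then $Q_{[\sigma,1]}\subseteq Q_U$, so $\omega\notin[Q_U]$. Conversely, suppose $\omega\notin[Q_U]$. Then $Q_U$ is nonempty and equals $Q_{[\sigma,1]}$ for the least strength $\sigma$ in $U$. Thus $1-\pi_v(\omega)\ge\sigma$, and this value lies in $U$. This proves the claim.

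It follows that $\pi_v$ is a solution and satisfies the stated equivalence. Any solution $\pi$ has $W_U(\pi)\subseteq[Q_U]=W_U(\pi_v)$ for all $U$, and hence $\pi\le\pi_v$. ∎

### A.2 Proof of Proposition 1

Condition 1 implies condition 2 by (1) and the inclusions $U_1\subseteq U_2\subseteq U_2^*\subseteq U_1^*$.

Assume condition 2. If $U_2=U_1$, put $\alpha=1$. Otherwise choose $\alpha\in U_2\setminus\{1\}$ no larger than any element of $U_2$ of the form $w$ or $1-w$, with $w$ a weight of $P$. Let $v^0$ take the values

$$1,\quad\alpha,\quad\tfrac12,\quad1-\alpha,\quad0$$

on $X_1$, $X_2\setminus X_1$, $Y_2\setminus X_2$, $Y_1\setminus Y_2$ and $K\setminus Y_1$, respectively. For a high threshold $U$,

$$(v^0[U],v^0[U^*])=\begin{cases}(X_1,Y_1)&\text{if }\alpha\notin U,\\(X_2,Y_2)&\text{if }\alpha\in U.\end{cases}$$

In particular, $v^0$ has the required cuts at $U_1$, $U_2$ and their duals.

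Write $v\preceq v'$ if $v[U]\subseteq v'[U]$ and $v[U^*]\supseteq v'[U^*]$ for all high $U$. This is a partial order, since a vector is determined by its cuts. By (1) and antitonicity, $\Phi$ is monotone for $\preceq$.

We show that $v^0\preceq\Phi(v^0)$. Given a high $U$, let $j=1$ if $\alpha\notin U$ and $j=2$ otherwise. Then

$$P_{U_j}\subseteq P_U\qquad\text{and}\qquad P_{U^*}\subseteq P_{U_j^*}.$$

For $j=1$ this holds because $U_1\subseteq U$. For $j=2$, the choice of $\alpha$ ensures that $w\in U_2$ implies $w\in U$, which gives the first inclusion. It also ensures that $1-w\in U_2$ implies $1-w\in U$, which gives the second. Stability of $(X_j,Y_j)$ now yields $\Gamma_U(Y_j)\supseteq X_j$ and $\Gamma_{U^*}(X_j)\subseteq Y_j$, as required.

The iterates $\Phi^n(v^0)$ thus increase for $\preceq$. By Lemma 2, their coordinates lie in the finite set consisting of $0,\frac12,1,\alpha,1-\alpha$ and the numbers $w,1-w$. They therefore reach a fixpoint. By (1) and stability, each iteration preserves the pairs of cuts $(X_1,Y_1)$ and $(X_2,Y_2)$ at $U_1$ and $U_2$. ∎

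### A.3 Proof of Lemma 4

Fix $U\in\mathcal U$ and $S\subseteq K$, and let $Q=P_U^S$. The program $Q$ contains the facts $q_i$ for $i\notin S$. It also derives $u_{s+1}$, because either $s=r$ or $\varphi_{s+1}$ is unsatisfiable. If $(U,S,c)\in T_s$, the corresponding rule therefore gives $Q\vdash c$.

Suppose instead that $(U,S,c)\notin T_s$. By (P2), $(U,S,\bot)\notin T_s$. Choose a world $\omega$ in which:

- $\varphi_1,\dots,\varphi_s$ hold, and $u_j$ is true iff $j>s$;
- $q_i$ is true iff $i\notin S$;
- a target atom $c'$ is true iff $(U,S,c')\in T_s$.

This world satisfies all facts of $Q$. Consider a rule of $Q$ that arises from $(U',S',c')\in T_j$ and whose body holds in $\omega$. Since $w_{U'}\in U$, we have $U'\subseteq U$. Since the body holds, we have $j\ge s$ and $S\subseteq S'$. Thus $T_j\subseteq T_s$, and (P1) gives $(U,S,c')\in T_s$. Hence $c'\ne\bot$, and the head holds in $\omega$.

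So $\{\omega\}$ is closed under $Q$. As $\omega\not\models c$, we obtain $Q\not\vdash c$. ∎

### A.4 Proof of Proposition 5

We build an increasing sequence of profiles that do not depend on the threshold, so that all maps $\Gamma_U$ equal one map $\Gamma$. To *add $V\mapsto H$* means to insert all triples $(U,S,c)$ with $S\subseteq V$ and $c\in H$. To *block* $V$ means to do this with $H$ the set of all targets. Both operations preserve (P1) and (P2).

Call a stable pair of $(\Gamma,\Gamma)$ *good* if $\bot$ is absent at its first component. A good pair can serve as both pairs of a witness. Hence a possibilistic witness exists iff a good pair exists. A crisp witness exists iff a good pair of width 0 exists.

*The construction.* Order the subsets $V$ of $K$ by the value $\sum_{i\in V}2^i$. This order extends inclusion. Start with the empty profile, in which $(\emptyset,\emptyset)$ is good, and block $\emptyset$, after which no pair is good.

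Then process the nonempty sets $X$ in increasing order. Put $m=\min X$ and $Y_j=X\cup\{1,\dots,j\}$ for $0\le j<m$. The stage of $X$ consists of $2m$ operations:

1. Add $X\mapsto X$.
2. For $j=1,\dots,m-1$, first add $X\mapsto Y_j$, and then add $Y_j\mapsto X$.
3. Block $X$.

The last stage blocks $K$ and so ends in the full profile. We claim that each operation changes whether a good pair exists.

*Verification.* We use the following observation:

$$\text{if }j<\min X',\quad V\subseteq X'\cup\{1,\dots,j\}\quad\text{and}\quad V\ge X',\quad\text{then}\quad X'=V\setminus\{1,\dots,j\}.\tag{3}$$

Indeed, any one element of $X'$ outweighs all of $1,\dots,j$ together, so $V$ must contain $X'$.

Consider the stage of $X$. All sets $V<X$ have been blocked. A set $V>X$ has been affected only by operations $X'\cup\{1,\dots,j\}\mapsto X'$ with $X'\le X$. By (3), and since $X'\ne V$, each such $X'$ omits $\min V$. Thus $V\not\subseteq\Gamma(V)$. It follows that only $(X,\Gamma(X))$ can be good.

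Again by (3), a set $X'<X$ that an earlier stage contributed to $\Gamma(Y_j)$ has the form $Y_j\setminus\{1,\dots,j'\}$. Here $j'\ge m$, since otherwise $X'\supseteq X$. Earlier stages have therefore contributed only subsets of $X\setminus\{m\}$ to each $\Gamma(Y_j)$, including $\Gamma(Y_0)=\Gamma(X)$. They have not placed $\bot$ at $X$. Consequently:

- After adding $X\mapsto X$, the pair $(X,X)$ is good.
- After adding $X\mapsto Y_j$ with $j\ge1$, we have $\Gamma(X)=Y_j$. No operation of this stage has yet affected $Y_j$, so $m\notin\Gamma(Y_j)$ and no pair is good.
- After adding $Y_j\mapsto X$, we have $\Gamma(X)=Y_j$ and $\Gamma(Y_j)=X$, so $(X,Y_j)$ is good.
- After blocking $X$, no pair is good.

*The count.* Read in reverse, the sequence is an alternating chain for possibilistic existence. Its length is

$$1+2\sum_{X\ne\emptyset}\min X=1+2\sum_{m=1}^km\,2^{k-m}=2^{k+2}-2k-3.$$

Omitting the profiles produced in step 2 leaves a chain of length $1+2(2^k-1)=2^{k+1}-1$, which alternates under both semantics.

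In these profiles the target $e$ occurs only together with $\bot$, so it is absent at both components of a good pair. The same chains therefore serve for the complement of cautious reasoning.

For brave reasoning, the empty profile rejects. We first add $K\mapsto\{e\}$ and then proceed as above. This gives one more alternation. ∎

### A.5 Proofs of Propositions 7 and 8

*Proposition 7.* If $k\le\log_2n$, there are polynomially many triples. By Lemma 1, the profile can be computed with nonadaptive $\mathsf{NP}$ queries. The at most $5^k$ candidate witnesses can then be checked in polynomial time.

For hardness, take a nested list of length $r\ge1$, and put $k=\lceil\log_2r\rceil$ and $\mu=1$. Appendix A.4 constructs, in time polynomial in $r$, an alternating chain of length at least $r$ for the task in question. Apply Lemma 4 to its first $r+1$ members. Since $T_0$ is full, the selection program has at least $2^k$ rules, so $k\le\log_2n$. The answer is "yes" iff $s$ is odd. The claim follows from (F1) and the closure of $\Theta_2^P$ under complement. ∎

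*Proposition 8.* For membership, guess a witness and verify the conditions of Corollary 1 with an $\mathsf{NP}$ oracle.

For hardness, we use the program of Bauters et al. (2015) for a formula $\exists\vec x\,\forall\vec y\,(\theta_1\lor\dots\lor\theta_r)$, where the $\theta_t$ are conjunctions of literals. Deciding the truth of such formulas is $\Sigma_2^P$-complete. All weights are 1, and the rules, for $x$ in $\vec x$ and $1\le t\le r$, are

$$x\leftarrow\mathit{not}\ \neg x,\qquad\neg x\leftarrow\mathit{not}\ x,\qquad\neg\theta_t\lor\mathit{sat}\leftarrow,\qquad\bot\leftarrow\mathit{not}\ \mathit{sat}.$$

In a consistent possibilistic answer set, $\min(N(x),N(\neg x))=N(\bot)=0$. The first two rules then force the other of these two degrees to be 1. The last rule forces $N(\mathit{sat})=1$. By Lemma 2, the answer set is crisp.

The consistent answer sets thus correspond to the assignments to $\vec x$ that, together with the clauses $\neg\theta_t\lor\mathit{sat}$, entail $\mathit{sat}$. These are exactly the assignments that make the universal formula true. This proves hardness of existence. For brave reasoning take $e=\mathit{sat}$, and for cautious reasoning take $e=\bot$, both with $\mu=1$. ∎

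### A.6 Proof of Proposition 9

Take a nested list $\varphi_1,\dots,\varphi_r$ with $s$ satisfiable members. Let $P$ consist of the facts in the first two lines of Definition 5 and, for $1\le j\le r+1$, the rules

$$\tfrac1j:\ g\leftarrow u_j\quad(j\text{ even}),\qquad\qquad\tfrac1j:\ a\leftarrow u_j\quad(j\text{ odd}).$$

Let $P'$ be $P$ together with the rule $\mathbf 1:a;b\leftarrow g$.

Let $\gamma$ be the largest $1/j$ with $j$ even and $s<j\le r+1$, or 0 if there is none. Define $\alpha$ in the same way for odd $j$. Then $\gamma>\alpha$ if $s$ is odd, and $\gamma<\alpha$ if $s$ is even.

For $x\in\{a,b\}$, let $P_x$ be $P$ with the additional fact $\gamma:x\leftarrow$, which is omitted if $\gamma=0$. Let $\pi_x$ be the greatest solution of $P_x$.

Every cut of $P_x$ derives $u_j$ for all $j>s$. It also has a closed singleton $\{\omega\}$ in which $\varphi_1,\dots,\varphi_s$ hold, $u_j$ is true iff $j>s$, and each of $a,b,g$ is true iff it heads a fact or a rule with $j>s$ in that cut. By Lemma 2, both distributions are therefore consistent, and

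$$(N(a),N(b),N(g))=\begin{cases}(\max(\alpha,\gamma),\,0,\,\gamma)&\text{for }\pi_a,\\(\alpha,\,\gamma,\,\gamma)&\text{for }\pi_b.\end{cases}$$

In particular, both solve $P'$. Conversely, every solution of $P'$ has $N(g)\ge\gamma$, so it solves $P_a$ or $P_b$ and lies below $\pi_a$ or $\pi_b$.

If $\gamma<\alpha$, then $\pi_b$ solves $P_a$, so $\pi_b\le\pi_a$. The only answer set of $P'$ is then $\pi_a$, in which $N(b)=0$.

If $\gamma>\alpha$, then $N(a)$ is smaller for $\pi_b$ than for $\pi_a$, so $\pi_b\not\le\pi_a$. Hence $\pi_b$ is a maximal solution of $P'$, and it has $N(b)=\gamma\ge1/(r+1)$.

Thus some consistent answer set of $P'$ has $N(b)\ge1/(r+1)$ iff $s$ is odd. Hardness follows from (F1), and the last claim of the proposition from (F3). ∎
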